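# The Cost of the Utility Range in Pure Exploration with Structured Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification when arms have $d$-dimensional features and each query returns a multinomial logit winner among $K$ arms. The guarantee of Gupta, Saha and Katariya for this problem depends on a curvature constant that can be exponentially small in the range $B$ of the utilities. We determine how far this dependence can be reduced. Every algorithm needs $\Omega(d\log B/\log K)$ queries, even when the gap $\Delta_{\min}$ is constant. We also construct instances with $N\asymp d\log B/\log d$ arms on which the features are useless and $\Omega(N/K)$ queries are needed. Conversely, we give an algorithm that uses $(d\log B)^{1+o(1)}+d^2/\Delta_{\min}^2$ queries, up to logarithmic factors, with no curvature constant. Its main component maximizes a linear function over an arbitrary finite set, to relative accuracy $\epsilon$, with $(d\log(1/\epsilon))^{1+o(1)}$ comparisons. The exponent is optimal, whereas the best previous general bound we know of is quadratic.

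## 1 Introduction

In linear bandits, the learner observes a noisy reward for the arm it pulls, and the cost of finding the best arm does not grow with the range of the rewards (Soare et al., 2014). Preference feedback behaves differently. When two utilities are far apart, a comparison reveals which is larger and almost nothing about the difference.

Gupta et al. (2021) introduced best-arm identification with linear utilities and multinomial logit (MNL) winner feedback. They prove an upper bound of $\tilde O(d^2/(\kappa^2K\Delta_{\min}^2))$, where $\kappa$ measures the curvature of the softmax function. If the utilities span a range $B$, then $1/\kappa$ can be exponential in $B$. Their lower bound assumes that all gaps are at most one, so it does not say what the range really costs.

We show that the cost is additive and equals $d\log B$, up to a subpolynomial factor and a factor $\log K$. A packing argument gives the lower bound $\Omega(d\log B/\log K)$ (Theorem 4). Large queries therefore cannot reduce this cost by a factor $K$. A second construction shows that the cost persists for small arm sets: about $d\log B$ arms can be placed so that a constant fraction of them must be tried (Theorem 5). This rules out any guarantee polynomial in $d$, $\log N$ and $1/\Delta_{\min}$ alone.

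The main challenge is to show that these examples are essentially the worst. The learner can only compare the given arms, and it may happen that no comparison splits the remaining hypotheses evenly. We instead maintain an order of all arms by their gaps, correct up to a factor two above some tolerance. We show that sorting a short list of representatives halves this tolerance (Theorem 1). Repeating the step gives $\tilde O(d\log^2B)$ comparisons, and a recursion reduces this to $(d\log B)^{1+o(1)}$ (Theorems 2 and 3).

**Related work.** For arms without features, Saha and Gopalan (2019) show that larger subsets do not improve the worst case under winner feedback. With features, Jun et al. (2021) and Mason et al. (2022) move the curvature of the logistic model into a warm-up term, which the latter shorten on some instances. The MNL bound of Lee and Oh (2026) for best-assortment identification also retains a term proportional to $1/\kappa$.

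The closest work is that of Cohen-Addad et al. (2025), who adapt the inference dimension method of Kane et al. (2017) to linear optimization with exact comparisons. They use $O(c\log c\log N)$ comparisons, where $c$ is the conic dimension of the arm set. At relative accuracy $\epsilon$, both $c$ and $\log N$ can be nearly $d\log(1/\epsilon)$, so this bound is quadratic. For set systems on $n$ elements with integer weights in $[-W,W]$, they also obtain $O(nW\log(nW))$ comparisons. Theorem 2 finds the optimum there with $(n\log 2W)^{1+o(1)}$. We do not improve their $\tilde O(n^2)$ bound for unrestricted real weights. Hopkins et al. (2020) obtain nearly optimal bounds for point location, but with arbitrary linear queries, which are unavailable here.

The counting argument in Theorem 4 is standard; see Scheinberg and Xiong (2026) for a version with exact comparisons. Theorem 5 is in the spirit of the three-dimensional lower bound of Kane et al. (2017) for classification. Other borrowed tools are credited where they appear.

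## 2 Problem Setting

Let $\mathcal A\subset\mathbb R^d$, $d\ge2$, be a known set of $N$ arms with utilities $u(a)=\langle\theta^*,a\rangle$, where $\theta^*$ is unknown. A query is a $K$-tuple of arms. Each position wins with probability proportional to the exponential of its arm's utility. As in Algorithm 1 of Gupta et al. (2021), a query may repeat an arm. The learner stops after $\tau$ queries and returns an arm $\hat a$.

Define
$$\Delta(a)=\max_{b\in\mathcal A}u(b)-u(a),\qquad \Delta(X)=\max_{a\in X}\Delta(a).$$
Gaps always refer to the best arm of $\mathcal A$, even if $X$ does not contain it. The *range* is $\Delta(\mathcal A)$. When the best arm $a^*$ is unique, $\Delta_{\min}$ is the smallest gap of another arm.

A *comparison of resolution* $\eta\ge0$ between $a$ and $b$ returns one true statement among
$$u(a)\ge u(b),\qquad u(a)\le u(b),\qquad |u(a)-u(b)|\le\eta .$$
We call the last answer a tie. Appendix B simulates comparisons with MNL queries.

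For an order of $X\subseteq\mathcal A$, let $X_{\le a}$ be the prefix ending at $a$. The order is **$\gamma$-sorted** if
$$\Delta(X_{\le a})\le\max\{2\Delta(a),\gamma\}\qquad\text{for all }a\in X.$$
Every order of $X$ is $\Delta(X)$-sorted, and restrictions of $\gamma$-sorted orders are $\gamma$-sorted. The first arm of a $\gamma$-sorted order of $\mathcal A$ has gap at most $\gamma$.

## 3 Refinement Bound

In this section, we show how to improve an order with few comparisons. Fix a large integer $P$, chosen in Section 4. Let $\lambda$ be the least power of two with $\lambda\ge\log_2(12P)$.

Our algorithm changes coordinates often, so we work with general feature maps $x:X\to\mathbb R^d$. A vector $\theta$ *represents* $u$ if $u(a)-u(b)=\langle\theta,x(a)-x(b)\rangle$ for all $a,b\in X$. A number $\sigma>0$ is **admissible** for $x$ if $\sigma\ge16\eta\sqrt P$ and $\sigma\ge\|\theta\|_2$ for some representing $\theta$. The learner need not know which numbers are admissible.

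The **volume** of a nonempty set $X$ is
$$v_x(X)=\max_{M\in\mathcal M_x(X)}\log_2\det(I+M),\qquad \mathcal M_x(X)=P\cdot\mathrm{conv}\{gg^\top:g\in x(X)-x(X)\}.$$
This is a form of the maximum information gain (Srinivas et al., 2010). It is nonnegative, monotone in $X$, and known to the learner.

**Lemma 1.** *For nonempty $X\subseteq\mathcal A$ and $\epsilon\in(0,1]$, the learner can construct features with $v_x(X)\le d\log_2(1+Pd/\epsilon^2)$ that have a representing vector of norm at most $\epsilon\Delta(X)$.*

*Proof.* Choose from $X-X$ a basis $(g_i)$ of its span with maximum absolute determinant (Awerbuch and Kleinberg, 2008). By Cramer's rule, every difference has coordinates in $[-1,1]$. Fix $a_0\in X$, and let $x(a)$ be $\sqrt d/\epsilon$ times the coordinate vector of $a-a_0$, padded with zeros. The vector with entries $\epsilon\langle\theta^*,g_i\rangle/\sqrt d$ represents $u$ and has the stated norm. Feature differences have norm at most $d/\epsilon$, so the volume bound follows from the AM–GM inequality. ∎

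A *list* is a sequence of classes of arms, each headed by an *anchor*. We insert an arm by binary search among the anchors. On a tie, the arm is appended to that anchor's class. Otherwise it becomes the anchor of a new class. Thus the anchors are ordered by nonincreasing utility, and every member is within $\eta$ of its anchor in utility.

For a list $\mathcal L$ with elements $b_1,b_2,\dots$, define the norm
$$\|\phi\|_{\mathcal L}^2=\|\phi\|_2^2+\max_{i_0<i_1<\cdots}\ \sum_j\langle\phi,x(b_{i_j})-x(b_{i_{j-1}})\rangle^2 .$$
The procedure **Scan** starts with an empty list and visits the arms of an ordered set $X$ in turn. When it visits $a$, it looks for $b\in\mathcal L$ such that
$$|\langle\phi,x(a)-x(b)\rangle|\le\tfrac1{48}\|\phi\|_{\mathcal L}\qquad\text{for all }\phi\in\mathbb R^d. \tag{1}$$
If such a $b$ exists, it becomes the *representative* $r(a)$. Otherwise $a$ is inserted and $r(a)=a$. Testing (1) requires no queries. We prove the following theorem in Appendix A.

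**Theorem 1.** *Suppose $v_x(X)\le\Lambda$ and $n:=1+48^2\lambda\Lambda<P$. Then Scan inserts at most $n$ arms and uses at most $n\lambda$ comparisons. For every representing $\theta$ and every $a\in X$,*
$$|\Delta(a)-\Delta(r(a))|\le\tfrac1{48}\big(\|\theta\|_2+\Delta(X_{\le a})+2\eta\sqrt n\big).$$

The procedure **Refine** runs Scan and reorders $X$ by the positions of the representatives in the list.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $\sigma$ is admissible, then Refine turns a $\gamma$-sorted order into a $\max\{\gamma/2,\sigma\}$-sorted order.*

*Proof.* By increasing $\gamma$, we may assume $\gamma\ge2\sigma$. Theorem 1 gives
$$|\Delta(a)-\Delta(r(a))|\le\tfrac1{16}\max\{2\Delta(a),\gamma\}. \tag{2}$$
If $b$ precedes $a$ in the new order, then, since $2\eta\le\gamma/8$,
$$\Delta(r(b))\le\Delta(r(a))+\gamma/8. \tag{3}$$
If also $\Delta(b)>\max\{2\Delta(a),\gamma/2\}$, then (2) and (3) yield the contradiction
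$$\Delta(b)\le\Delta(a)+\Delta(b)/4+\gamma/8<\Delta(b).\qquad∎$$

## 4 Algorithm

Fix $\epsilon\in(0,1/2]$, and set
$$h=d\log_2(2d/\epsilon),\qquad P=\lceil C_0h^2\rceil .$$
Let $\Lambda_0$ be the least power of two that is at least $d\log_2(1+Pd/\epsilon^2)$. Then $\Lambda_0=O(h\log C_0)$ and $\lambda=O(\log(C_0h))$. Hence a sufficiently large absolute constant $C_0$ ensures $P>7000\lambda\Lambda_0$, and Theorem 1 applies to every volume up to $3\Lambda_0$.

With the features of Lemma 1, $\lceil\log_2(1/\epsilon)\rceil$ calls to Refine already solve the noiseless problem with $O(h\log(1/\epsilon)\log^2h)$ comparisons. To remove the factor $\log(1/\epsilon)$, we design a recursive procedure $\mathrm{Sort}(X,x,\Lambda)$. Here $\Lambda\le\Lambda_0$ is a power of two and $v_x(X)\le\Lambda$. Its specification is:

> **(S)** The output is an order of $X$ that is $\sigma$-sorted for every $\sigma$ admissible for $x$.

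Let $q\ge16$ be a power of two, chosen in Section 5.1, and put $m=q\lambda$. Sort runs in *stages* indexed by powers of two $\ell\in[m,\Lambda/2]$. Stage $\ell$ turns a $2^{2\ell}\sigma$-sorted order into a $2^\ell\sigma$-sorted one. Within this stage, write
$$y=2^{-\ell}x,\quad v=v_y,\quad s=2^\ell\sigma,\quad k=\Lambda/\ell,\quad W=k\lambda,\quad w_0=\Lambda/q .$$
Then $s$ is admissible for $y$, and $w_0=W\ell/m\ge W$.

### 4.1 Elimination Criterion

The next lemma shows that $k$ acts as the dimension during the stage.

**Lemma 2.** *Let $\emptyset\ne T\subseteq Y\subseteq X$ satisfy $v(T)\ge v(Y)-w$, and let $r\ge1$. The learner can construct features on $Y$ with volume at most $w+k(2r-2+\lambda)$, for which $\max\{s,2^{-r}\Delta(T)\}$ is admissible.*

*Proof.* For $M\in\mathcal M_y(X)$, the function $F(z)=\log_2\det(I+2^zM)$ is nonnegative and convex, with $F(2\ell)\le\Lambda$. Therefore
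$$F'(z)\le k\qquad\text{for }z\le\ell. \tag{4}$$
Let $M_T$ attain $v(T)$. Put $\Gamma=\frac12(I+4^{-r}M_T/P)$ and use the features $\Gamma^{-1/2}y$. If $\theta$ represents $u$ for $y$ and $\|\theta\|_2\le s$, then $\Gamma^{1/2}\theta$ represents $u$ for the new features. Its squared norm is at most $\frac12(s^2+4^{-r}\Delta(T)^2)$, which proves admissibility.

The new volume is the maximum over $M\in\mathcal M_y(Y)$ of
$$\log_2\det(I+4^{-r}M_T/P+2M)-\log_2\det(I+4^{-r}M_T/P).$$
Since $(M_T+2M)/3\in\mathcal M_y(Y)$, (4) bounds the first term by $v(Y)+k\log_23$. It also bounds the second from below by $v(T)-k(2r+\log_2P)$. Finally, $\log_2(3P)\le\lambda-2$. ∎

A stage maintains an active set $Y$ and builds its output from the back. To *freeze* a suffix of an order of $Y$ is to remove it from $Y$ and place it in front of all previously frozen arms. A freeze is **valid** if every arm $a$ in the suffix satisfies
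$$\Delta(Y_{\le a})\le\max\{2\Delta(a),s\}. \tag{5}$$
If all freezes are valid, the output is $s$-sorted. We use two operations.

**Coarse** takes the features of Lemma 2 with $T=Y$, $w=0$ and $r=m+2$. Their volume is at most $3km\le3\Lambda$. It applies Refine $m+2$ times to an arbitrary order of $Y$, using $O(km^2\lambda^2)$ comparisons. By Corollary 1, the result is $\max\{s,2^{-m-2}\Delta(Y)\}$-sorted.

**Clear**$(\pi,w)$ takes an order $\pi$ of $Y$ and a power of two $w\in[W,4w_0]$. Let $T$ be the shortest nonempty prefix of $\pi$ with $v(T)\ge v(Y)-w$. Lemma 2 with $r=1$ gives features $x'$ of volume at most $w+W\le2w$. Clear calls $\mathrm{Sort}(Y,x',2w)$ and freezes everything after the last element of $T$ in the returned order. Note that $2w\le8\Lambda/q<\Lambda$.

**Lemma 3.** *If the recursive call satisfies (S), then Clear makes a valid freeze. Every arm that remains active has gap at most $\max\{2\Delta(T),s\}$.*

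*Proof.* In the returned order,
$$\Delta(Y_{\le a})\le\max\{2\Delta(a),s,\Delta(T)/2\}.$$
For a frozen arm, $T\subseteq Y_{\le a}$. The left side is then at least $\Delta(T)$, so the last entry of the maximum can be dropped. For the second claim, take $a$ to be the last element of $T$. ∎

### 4.2 Scheduling Strategy

The useful values of $w$ depend on the unknown utilities. We therefore use a schedule that covers all possibilities. The device is familiar from universal trees for parity games (Jurdziński and Lazić, 2017; Parys, 2019). For powers of two $S\ge W$, define
$$U(W)=(W),\qquad U(S)=\big(U(S/2),\ S,\ U(S/2)\big).$$
This sequence has fewer than $2S/W$ terms, and their sum is $S(1+\log_2(S/W))$.

**Lemma 4.** *A sequence of numbers, each at least $W$ and with sum at most $S$, is dominated term by term by a subsequence of $U(S)$.*

*Proof.* The case $S=W$ is immediate. If the sum is at most $S/2$, use induction. Otherwise, match the middle term $S$ to the first number at which the partial sum exceeds $S/2$. The parts before and after that number each have sum at most $S/2$, so induction applies to both. ∎

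### 4.3 The Procedure Sort

**Algorithm 1:** $\mathrm{Sort}(X,x,\Lambda)$

```
1  π ← any order of X
2  for ℓ = Λ/2, Λ/4, ... as long as ℓ ≥ m:             (stage)
3      Y ← X
4      while Y is nonempty:                            (batch)
5          V ← v(Y);  Clear(π restricted to Y, w₀)
6          for w in U(4w₀):  Clear(Coarse(Y), w)
7          order Y by Coarse(Y), and freeze every arm
               whose prefix has volume at least V − w₀
8      π ← the order of the frozen arms
9  apply Refine m times to π with features x; return the result
```

## 5 Analysis

In this section, we bound the cost of Sort and then prove the lower bounds. Throughout, $C$ denotes an absolute constant.

### 5.1 Sample Complexity - Upper Bound

**Theorem 2.** *Sort satisfies (S) and uses at most $h\,e^{C\sqrt{\log h\log\log h}}$ comparisons. In particular, for every finite $\mathcal A\subset\mathbb R^d$, a deterministic algorithm finds an arm with gap at most $\epsilon\Delta(\mathcal A)$ using $(d\log(1/\epsilon))^{1+o(1)}$ exact comparisons.*

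*Proof.* We prove (S) by induction on $\Lambda$. Fix an admissible $\sigma$. Every feature difference $g$ satisfies $1+P\|g\|_2^2\le2^\Lambda$, so utilities in $X$ differ by at most $2^{\Lambda-1}\sigma$. The order in line 1 is therefore $2^\Lambda\sigma$-sorted.

If all freezes are valid, the order that reaches line 9 is $2^m\sigma$-sorted, and Corollary 1 gives (S). Lemma 3 handles the freezes in lines 5 and 6. It remains to check line 7.

*Progress in one call.* Consider a batch that starts with active set $Y_0$, so that $V=v(Y_0)$. For $j\ge0$, let
$$Z_j=\{a\in Y_0:\Delta(a)\le2^js\}.$$
Let $j^*$ be the least $j\ge0$ for which $Z_j$ is nonempty and $v(Z_j)\ge V-w_0$. We claim the following for $j\ge i\ge j^*$.

> **(6)** If $Y\subseteq Z_j$, the order $\pi'$ of $Y$ is $2^is$-sorted, and $w\ge v(Z_j)-v(Z_i)$, then $\mathrm{Clear}(\pi',w)$ leaves $Y\subseteq Z_{i+2}$.

If an arm of $Z_i$ is already frozen, then (5) gives $Y\subseteq Z_{i+1}$ and the claim holds. Otherwise, consider the shortest prefix of $\pi'$ that contains $Z_i$. Its gaps are at most $2^{i+1}s$, and its volume is at least $v(Z_i)\ge v(Y)-w$. It therefore contains the set $T$ chosen by Clear. So $\Delta(T)\le2^{i+1}s$, and Lemma 3 proves (6).

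*Progress in one batch.* The order $\pi$ is $2^\ell s$-sorted. Apply (6) with $i=j^*+\ell$ and with $j$ so large that $Z_j=Y_0$. This shows that line 5 leaves $Y\subseteq Z_{j^*+\ell+2}$.

For $p=\ell/m,\dots,1$, define
$$c_p=v(Z_{j^*+pm+2})-v(Z_{j^*+(p-1)m}).$$
If $Y\subseteq Z_{j^*+pm+2}$, then Coarse returns a $2^{j^*+(p-1)m}s$-sorted order. By (6), the next iteration of line 6 with $w\ge c_p$ leaves $Y\subseteq Z_{j^*+(p-1)m+2}$. Other iterations can only shrink $Y$.

Each increment $v(Z_{j+1})-v(Z_j)$ contributes to at most two of the $c_p$. Hence
$$\sum_p(c_p+W)\le2\big(V-v(Z_{j^*})\big)+W\ell/m\le3w_0 .$$
By Lemma 4, the required iterations occur in the required order. Thus line 6 ends with $Y\subseteq Z_{j^*+2}$.

*The last freeze.* The order used in line 7 is consequently $\max\{s,2^{j^*-1}s\}$-sorted. If $j^*=0$, then (5) holds for every arm. If $j^*\ge1$ and $a$ is frozen, then $v(Y_{\le a})\ge V-w_0$, so $Y_{\le a}\not\subseteq Z_{j^*-1}$ by the definition of $j^*$. Hence $\Delta(Y_{\le a})>2^{j^*-1}s$, which forces $\Delta(Y_{\le a})\le2\Delta(a)$. This proves (S).

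*Counting comparisons.* There are at most $\lambda$ stages. Each batch empties $Y$ or lowers its volume by more than $\Lambda/q$, so a stage has at most $q$ batches.

A batch calls Coarse $O(\ell/m)$ times, at total cost $O(\Lambda q\lambda^3)$. Its recursive calls each have parameter at most $8\Lambda/q$, and these parameters sum to
$$2w_0+8w_0\big(1+\log_2(4\ell/m)\big)\le10\lambda w_0 .$$
Line 9 costs $O(\Lambda q\lambda^3)$.

Let $f(\Lambda)$ be the largest ratio of comparisons to parameter among calls with parameter at most $\Lambda$, with $f=0$ below $1$. We have shown
$$f(\Lambda)\le10\lambda^2f(8\Lambda/q)+Cq^2\lambda^4 .$$
Therefore
$$f(\Lambda_0)\le2Cq^2\lambda^4(10\lambda^2)^{\log_2\Lambda_0/\log_2(q/8)} .$$
Choose $\log_2(q/8)=\lceil\sqrt{\log_2\Lambda_0\log_2\lambda}\,\rceil$. Since $\Lambda_0=O(h)$ and $\lambda=O(\log h)$, this gives the stated count.

For the last assertion, take $\eta=0$ and the features of Lemma 1. Then $\epsilon\Delta(\mathcal A)$ is admissible unless it is zero, in which case every arm is optimal. Return the first arm of the order. ∎

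The noise of the MNL model adds a term that depends on $B$ only through $\log\log B$. We prove this in Appendix B.

**Theorem 3.** *Suppose the best arm is unique and the learner knows $B\ge\max\{2,\Delta(\mathcal A)\}$. Put $h=d\log_2(2dB)$ and $\bar\Delta=\min\{1,\Delta_{\min}\}$. For every $K\ge2$ and $\delta\in(0,1)$, there is an algorithm that does not know $\Delta_{\min}$ and, with probability at least $1-\delta$, returns $a^*$ after*
$$\tau\le C\Big(h\,e^{C\sqrt{\log h\log\log h}}+\frac{d^2\log^6h}{\bar\Delta^2}\Big)\log\frac h{\bar\Delta\delta}$$
*queries.*

### 5.2 Sample Complexity - Lower Bound

We say that an algorithm *succeeds in $T$ queries* on an instance if $\mathrm P(\hat a=a^*\wedge\tau\le T)\ge1/2$. Both lower bounds allow adaptive, randomized algorithms.

**Theorem 4.** *For $d\ge2$ and $0<\Delta_0\le B/4$, there is a set of unit vectors $\mathcal A\subset\mathbb R^d$ with the following property. Any algorithm that succeeds in $T$ queries for every $\theta^*$ with $\Delta(\mathcal A)\le B$ and $\Delta_{\min}\ge\Delta_0$ has*
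$$T\ge\frac{(d-1)\log\big(B/(4\Delta_0)\big)-\log4}{2\log K}.$$

*Proof.* Let $\rho=2\sqrt{\Delta_0/B}$, and take a maximal $\rho$-separated subset of the unit ball of $\mathbb R^{d-1}$. It is a $\rho$-cover, so it has $N\ge\rho^{-(d-1)}$ points. Let $\mathcal A$ be its image under $z\mapsto(z,\sqrt{1-\|z\|_2^2})$.

For $a\in\mathcal A$, consider $\theta^*=Ba/2$. The range is at most $B$, and every $b\ne a$ has gap $B\|a-b\|_2^2/4\ge\Delta_0$.

Once its internal randomness is fixed, the algorithm can return at most $K^T$ different arms within $T$ queries. Its success probability for a uniformly random $a$ is therefore at most $K^T/N$. Hence $K^T\ge N/2$. ∎

The proof does not use the noise. It also shows that $\Omega(d\log(1/\epsilon))$ exact comparisons are necessary for small $\epsilon$, so the exponent in Theorem 2 is optimal.

The example above has exponentially many arms. The next one needs only about $d\log B$.

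**Theorem 5.** *For $d\ge4$ and $N\ge2$, there are $N$ arms in $\mathbb R^d$ and $N$ parameters, each with $\Delta_{\min}\ge1$ and range at most $d^{C\lceil N/d\rceil}$, such that any algorithm that succeeds in $T$ queries on all of them has*
$$T\ge\frac{N-2}{4K}.$$

*Proof.* Let $p=d-3$, $n=\lceil N/p\rceil$ and $R=18p+3$. Index both arms and parameters by the first $N$ pairs of $[n]\times[p]$ in lexicographic order. With $e_j$ the standard basis of $\mathbb R^p$, set
$$a_{ij}=R^i\big((p+j)(1,i,i^2),\ e_j\big),\qquad \theta_{kl}=(\ln N)\big(-1-6pk^2,\ 12pk,\ -6p,\ 3pe_l\big).$$
Writing $c_{ki}=1+6p(i-k)^2$, we have
$$\langle\theta_{kl},a_{ij}\rangle=(\ln N)R^i\big(3p\,\mathbb I\{j=l\}-(p+j)c_{ki}\big).$$

Under $\theta_{kl}$, the arm $a_{kl}$ has utility at least $R\ln N>1$. Every other arm has utility
$$-(\ln N)R^ic_{ki}(p+j-\zeta_{ij})\qquad\text{for some }\zeta_{ij}\in[0,1/2].$$
Moreover, $c_{ki}\le(1+6p)c_{k,i+1}$. This is an equality when $i+1=k$, and otherwise $c_{ki}\le4c_{k,i+1}$. Hence $R^{i+1}c_{k,i+1}\ge3R^ic_{ki}$.

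It follows that the arms other than $a_{kl}$ have negative utilities, which decrease in lexicographic order by steps of at least $\ln N$. In other words, $\theta_{kl}$ moves $a_{kl}$ to the top and leaves the order of all other arms unchanged. The range is at most $16p^2n^2R^n\ln N\le d^{C\lceil N/d\rceil}$.

Now run the algorithm for at most $T$ queries against a reference oracle. This oracle returns a uniformly random copy of the lexicographically first arm in the query. The run does not depend on $(k,l)$, and it queries or returns at most $KT+1$ arms.

On a query that omits $a_{kl}$, the MNL answer under $\theta_{kl}$ can be coupled with the reference answer except with probability $Ke^{-\ln N}=K/N$. For uniformly random $(k,l)$, the success probability is therefore at most $(KT+1)/N+KT/N$. This must be at least $1/2$. ∎

**Remark.** Let $K=2$, $d\ge4$ and $\log B\ge d$, and let the gap and $\delta$ be constants. Ignoring the features costs $O(N)$ queries (Saha and Gopalan, 2019). Together with Theorems 3 and 5, this shows that the worst-case sample complexity over sets of at most $N$ arms is $\min\{N,d\log B\}$, up to a factor $(d\log B)^{o(1)}$.

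## 6 Conclusion

We showed that the curvature constant can be removed from best-arm identification with structured preference feedback. It is replaced by an additive term $(d\log B)^{1+o(1)}$, whose exponent cannot be lowered and which queries of size $K$ can reduce by little more than a factor $\log K$. We have not removed the subpolynomial factor or shown that the saving of $\log K$ is attainable. We also make no optimality claim for the noise term in Theorem 3, which dominates when $\log B$ is much smaller than $d$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, D. P. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
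- S. Gupta, A. Saha, S. Katariya. Pure exploration with structured preference feedback. arXiv:2104.05294, 2021.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Point location and active learning: learning partitions almost optimally. *FOCS*, 2020.
- M. Imase, B. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 1991.
- K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. *ICML*, 2021.
- M. Jurdziński, R. Lazić. Succinct progress measures for solving parity games. *LICS*, 2017.
- D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- J. Lee, M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. *ICML*, 2026.
- B. Mason, K.-S. Jun, L. Jain. An experimental design approach for regret minimization in logistic bandits. *AAAI*, 2022.
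- P. Parys. Parity games: Zielonka's algorithm in quasi-polynomial time. *MFCS*, 2019.
- A. Saha, A. Gopalan. PAC battling bandits in the Plackett-Luce model. *ALT*, 2019.
- K. Scheinberg, Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.
- M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

# Supplementary Material

## A Refinement Bound

We prove Theorem 1. The argument combines the greedy online Steiner tree (Imase and Waxman, 1991) with the determinant potential used in linear bandits (Abbasi-Yadkori et al., 2011).

**Length of the list.** Let $z_1,\dots,z_t$, with $t\le P$, be the first $t$ inserted arms, and let $\mathcal L_j$ be the list after $j$ insertions. Insertions preserve the relative order of earlier elements. Place each $z_j$ on a line at its rank in $\mathcal L_t$. For $j\ge2$, join $z_j$ by an edge to the nearest of $z_1,\dots,z_{j-1}$. The endpoints of this edge are adjacent in $\mathcal L_j$. Let $g_j$ be their feature difference.

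Consider the edges that cover a fixed interval between consecutive ranks, in order of creation. Each lies within the previous one, and its new endpoint is strictly inside the previous one. Since the new endpoint is joined to its nearest earlier point, the length at least halves. Thus at most $1+\log_2t\le\lambda$ edges cover the interval.

By greedy colouring from left to right, the edges split into at most $\lambda$ families, each with disjoint interiors. Put $G_j=I+\sum_{2\le i\le j}g_ig_i^\top$. The edges with $i<j$ have both endpoints in $\mathcal L_{j-1}$, so
$$\phi^\top G_{j-1}\phi\le\lambda\|\phi\|_{\mathcal L_{j-1}}^2\qquad\text{for all }\phi .$$

Since $z_j$ was inserted, (1) failed for the other endpoint of its edge. So some $\phi$ satisfies $|\langle\phi,g_j\rangle|>\|\phi\|_{\mathcal L_{j-1}}/48$. By Cauchy–Schwarz,
$$g_j^\top G_{j-1}^{-1}g_j\ge\frac1{48^2\lambda}.$$
Since $t\le P$, we have $G_t-I\in\mathcal M_x(X)$. Using $\log_2(1+z)\ge z$ on $[0,1]$,
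$$\Lambda\ge\log_2\det G_t=\sum_{j=2}^t\log_2\big(1+g_j^\top G_{j-1}^{-1}g_j\big)\ge\frac{t-1}{48^2\lambda}.$$
Thus $t\le n$. As $n<P$, the list never exceeds $n$ elements. Each insertion uses at most $\lambda$ comparisons.

**Accuracy.** When $a$ is visited, the list $\mathcal L$ is contained in $X_{\le a}$. Its sequence of utilities is the sum of two sequences: the anchor utilities, which are monotone with total variation at most $\Delta(X_{\le a})$, and a perturbation bounded by $\eta$. Along any subsequence, the increments therefore have Euclidean norm at most $\Delta(X_{\le a})+2\eta\sqrt n$. Hence
$$\|\theta\|_{\mathcal L}\le\|\theta\|_2+\Delta(X_{\le a})+2\eta\sqrt n .$$
If $r(a)\ne a$, apply (1) with $\phi=\theta$. If $r(a)=a$, there is nothing to prove. ∎

## B Sample Complexity under MNL Feedback

We prove Theorem 3.

### B.1 Simulating comparisons

To compare $a$ and $b$ at resolution $\eta\in(0,1]$, query $K_1=\lfloor K/2\rfloor$ copies of $a$ together with $K_2=K-K_1$ copies of $b$. A copy of $a$ wins with probability $\psi(u(a)-u(b))$, where $\psi(z)=K_1e^z/(K_1e^z+K_2)$. On $[-1,1]$ we have $\psi'\ge1/10$.

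For the $j$-th comparison, repeat this query $\lceil450\eta^{-2}\ln(4j^2/\delta)\rceil$ times. Declare $a$ better if its winning frequency exceeds $\psi(2\eta/3)$. Declare $b$ better if the frequency is below $\psi(-2\eta/3)$, and declare a tie otherwise.

By Hoeffding's inequality, with probability at least $1-\delta$, all frequencies are within $\eta/30$ of their means. We work on this event. Every answer is then true, and an arm declared better is better by at least $\eta/3$.

Assign cost $\eta^{-2}$ to a comparison of resolution $\eta$. A total cost of $Q$ corresponds to $O(Q\log(2Q/\delta))$ queries.

### B.2 Reducing the tolerance

First run Sort with $\eta=1$ and the features of Lemma 1 for $\epsilon=1/B$. These features have a representing vector of norm at most one, so the output is $16\sqrt P$-sorted.

We continue in rounds. The parameter $\gamma$ starts at $16\sqrt P\ge h$ and halves after each round. We stop when one arm remains. At the start of a round, the remaining arms include $a^*$ and are divided into blocks $X_1,\dots,X_J$ with
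$$\Delta(X_1\cup\dots\cup X_j)\le\max\{2\Delta(a),\gamma\}\qquad\text{for all }a\in X_j. \tag{7}$$
Initially the blocks are singletons. In every later round we will have $J\le14\max\{1,\gamma\}$. A round has three steps.

**Step 1: choose representatives.** There are two cases.

- If $\gamma\ge h/d$, run Scan once on the remaining arms, in block order, with the initial features. The list bound is $n=O(h\lambda)$.
- If $\gamma<h/d$, run Scan separately on each set $X_1\cup\dots\cup X_j$, with its features from Lemma 1 for $\epsilon=1$. Retain the representatives of the arms in $X_j$. Each list bound is $n=O(d\lambda^2)$.

In both cases, use resolution $\min\{1,\gamma/(2\sqrt n)\}$. By (7), each of the three terms in Theorem 1 is at most $\max\{2\Delta(a),\gamma\}$. Thus (2) holds.

**Step 2: regroup.** Insert the retained representatives into a new list at resolution $\eta'=\min\{1,\gamma\}/16$. A new block consists of the arms whose representatives lie in one class. Inequality (3) holds whenever the block of $b$ is no later than that of $a$. The calculation in Corollary 1 then gives (7) with $\gamma/2$ in place of $\gamma$.

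**Step 3: eliminate.** By (2), the anchor of the block containing $a^*$ has gap at most $\gamma/16+\eta'\le\gamma/8$. Consecutive anchors have been compared directly, so they differ by at least $\eta'/3$. The block of $a^*$ therefore has index at most $1+6\max\{1,\gamma\}$. Discard all blocks with a larger index. This gives the promised bound on $J$ for the next round.

If $\gamma\le1$, also compare the first anchor with each other remaining anchor at resolution $\gamma$. Discard a block if the first anchor is declared better. Since $\gamma/3>\gamma/8$, the arm $a^*$ survives. Every surviving anchor has gap at most $9\gamma/8$, so by (2) every surviving arm has gap less than $2\gamma$.

The algorithm therefore returns $a^*$, at the latest after the first round with $\gamma\le\bar\Delta/2$.

### B.3 Total cost

If $\gamma\ge h/d$, Step 1 costs
$$O\big(n\lambda(1+n/\gamma^2)\big)=O\big(\lambda^3(h+d^2)\big).$$
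Otherwise it costs $O\big(Jd\lambda^3(1+d\lambda^2/\gamma^2)\big)$. Since $J\le14\max\{1,\gamma\}$, this is $O(\lambda^5(h+d^2))$ for $1\le\gamma<h/d$, and $O(\lambda^5d^2/\gamma^2)$ for $\gamma<1$.

There are $O(h\lambda^2)$ representatives when $\gamma\ge1$ and $O(d\lambda^2)$ when $\gamma<1$. So Steps 2 and 3 also cost $O(\lambda^5(h+d^2))$ and $O(\lambda^5d^2/\gamma^2)$ in these two ranges.

There are $O(\lambda)$ rounds with $\gamma\ge1$. The costs of the remaining rounds form a geometric series, and all of them have $\gamma\ge\bar\Delta/4$. Adding the cost of Sort from Theorem 2 and using $\lambda=O(\log h)$ gives
$$Q\le C\Big(h\,e^{C\sqrt{\log h\log\log h}}+\frac{d^2\log^6h}{\bar\Delta^2}\Big).$$
Theorem 3 now follows from Section B.1. ∎
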